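\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Unif}{\mathrm{Unif}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Chk}{\textnormal{\textsc{Check}}}
\newcommand{\Mask}{\textnormal{\textsc{MaskedCheck}}}
\newcommand{\Weak}{\textnormal{\textsc{WeakSelector}}}
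\newcommand{\Ntr}{N_{\mathrm{train}}}
\newcommand{\Nte}{N_{\mathrm{test}}}

\title{From TDS Learning to PQ Learning\\ with the Optimal Sample Exponent $3/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Faced with distribution shift, a TDS learner may refuse the whole test set, whereas a PQ learner must decide point by point where to abstain. Klivans, Patel, Stavropoulos and Vasilyan proved that every distribution-free TDS learner can be turned efficiently into a PQ learner, at the price of an unspecified polynomial increase in the amount of data. We determine this polynomial. From a TDS learner with error $\eps$ and $m\ge1/\eps$ samples, we efficiently build a PQ learner with error $O(\eps)$ and any desired rejection rate $\eta$. It uses $\widetilde O(m^{3/2}/\eta)$ training samples and $\widetilde O(m^{3/2})$ test samples, and its hypothesis and selector are deterministic. If the TDS learner needs only $t$ test samples, where $1/\eps\le t\le m$, the second bound improves to $\widetilde O(t\min\{t,\sqrt m\})$. The reduction makes algorithmic use of the hard instances for closeness testing.

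We also show that, for constant $\eps$, these bounds are optimal if learning parity with noise is hard at noise rate $1/\log^2 n$. The lower bound holds for every polynomial-time PQ learner, whether or not it comes from a black-box reduction.
\end{abstract}

\section{Introduction}

In domain adaptation, a learner sees labeled examples from a training distribution $P$ and unlabeled examples from a test distribution $Q$, and is judged by its error on $Q$. Classical guarantees require $P$ and $Q$ to be close in a suitable sense \cite{BBC10}. If nothing is assumed about $Q$, the learner needs some way to decline to predict.

Two models provide one. A \emph{PQ learner} \cite{GKKM20} may abstain on individual points. It must seldom be wrong under $Q$ and seldom abstain under $P$. A \emph{TDS learner} \cite{KSV24} makes a single decision: it either returns a classifier that is accurate under $Q$ or rejects, and it may reject whenever $Q\ne P$.

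The second task looks much easier, but Klivans, Patel, Stavropoulos and Vasilyan \cite{KPSV26} showed that the two are equivalent in the distribution-free setting. Their main theorem converts a TDS learner with error $\eps$ and sample complexity $m$ into a PQ learner with error and rejection rate $O(\eps)$ and sample complexity $\poly(m,1/\eps,\log(1/\delta))$. The polynomial is not specified. As written, their algorithm builds a branching program with $\Theta(m^2\log(1/\eps))$ levels and estimates the probability of each node to within $O(\eps/m^4)$. This leaves open how much more data an efficient learner really needs in order to abstain point by point.

\subsection{Our Main Result}

We show that the exponent is $3/2$. Suppose that a distribution-free TDS learner with error $\eps$ uses at most $m$ training samples and at most $t$ test samples, where $1/\eps\le t\le m$. Theorem~\ref{thm:main} gives an efficient black-box construction of a PQ learner with error $O(\eps)$ and rejection rate $\eta$ that uses
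\[
 \Ntr=\widetilde O\bigl(m^{3/2}/\eta\bigr)
 \qquad\text{and}\qquad
 \Nte=\widetilde O\bigl(t\cdot\min\{t,\sqrt m\}\bigr)
\]
samples. Here $\widetilde O$ hides only factors polylogarithmic in $1/\eta$ and $1/\delta$. For constant $\eta$ and $\delta$, the total is $O(m^{3/2})$.

Taking $\eta=\eps$ gives the theorem of \cite{KPSV26} with these explicit bounds. The rejection rate can also be made much smaller than $\eps$ without asking more of the TDS learner and without increasing the error bound. Moreover, our hypothesis and selector are deterministic functions, while those of \cite{KPSV26} are randomized.

\subsection{Optimality of the Exponent}

If running time is ignored, there is essentially no overhead at constant accuracy. A TDS learner is in particular a PAC learner, so $m$ is at least of the order of the VC dimension, and PQ learning is possible with a number of samples nearly linear in the VC dimension \cite{GKKM20}. A polynomial gap must therefore be computational.

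Theorem~\ref{thm:lower} establishes such a gap, assuming that learning parity with noise (LPN) is hard. For all polynomially bounded $n\le t\le m$ and every constant $\eps$, we give a class that is efficiently TDS learnable from $O(m)$ training and $O(t)$ test samples. Every polynomial-time PQ learner for this class needs $\Omega(t\min\{t,\sqrt m\})$ test samples, however many training samples it draws. When $t=m$, it also needs $\Omega(m^{3/2}/\eta)$ training samples, however many test samples it draws.

\subsection{Technical Overview}

\paragraph{Certifying a short list.}
Fix a hypothesis $h$ and a list $z$ of $k$ unlabeled points. We would like to certify that $h$ is correct on most of $z$, using a test that passes when $z$ consists of training points. Running the TDS learner on the uniform distribution over $z$ works for $k\gg t^2$. For shorter lists, the learner sees repeated points and may reject for that reason alone.

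A distribution-free learner, however, must also accept when $P=Q$ has heavy atoms. We plant $\Theta(m)$ common atoms in both distributions. The number of collisions in the test sample that they cause, at points absent from the training sample, fluctuates by about $t/\sqrt m$. This hides the roughly $t^2/k$ collisions caused by the list as soon as $k\gg t\sqrt m$. In the same way, $O(m^{3/2})$ stored examples can stand in for the training distribution in all calls to the learner.

\paragraph{From a test to a selector.}
We fill the $k$ positions of the list one at a time. Each position has a small block of training points. The score of a candidate for position $j$ is the probability that the test passes if the later positions are filled at random from their blocks. The selector $g_j$ accepts the points that score at least the median of block $j$. A potential argument lets us offer a third of the positions to accepted test points while keeping the final list certified. Hence the accepted test points are mostly classified correctly.

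It remains to show that $g_j$ accepts fresh training points. This is delicate, because block $j$ has influenced every earlier choice, and the data are far too few to estimate the corresponding population scores. We encode all the choices with a few bits per position. Once this encoding is fixed, $g_j$ depends only on the points it names and on the \emph{later} blocks. We can then expose the blocks in reverse order and take a union bound over encodings.

\paragraph{Boosting.}
The result is a selector that covers a constant fraction of $P$. We reweight it so that its error is proportional to the test mass it accepts, and repeat on the uncovered part. After $O(\log(1/\eta))$ rounds the rejection rate is $\eta$, and the errors still sum to $O(\eps)$.

\paragraph{The lower bound.}
We use concepts with only $\kappa$ positive points, arranged as a codeword of a linear code. Gaussian elimination followed by a closeness test is a TDS learner with $O(\kappa^{2/3})$ samples. Under LPN, a PQ learner cannot recognize the positive points among decoys, so it has to memorize $\Omega(\kappa)$ points.

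\subsection{Related Work}

\paragraph{PQ and TDS Learning}
The closest work is \cite{KPSV26}. It obtains a single-sample distinguisher by a hybrid argument, as in learning by refutation \cite{Vad17,KL18}, and then boosts that distinguisher. The converse reduction is in \cite{KSV24}, and distribution-free PQ learning is equivalent to reliable learning \cite{KK21}. For structured training distributions, see the algorithms of \cite{GSSV24,CGK26} and the statistical query lower bounds of \cite{DIKM26}.

\paragraph{Distribution Testing}
Hiding collisions behind common heavy atoms is the idea behind the lower bounds for closeness testing \cite{BFR13,Val11,CDVV14}. The expression $t\min\{t,\sqrt m\}$ comes from the version with unequal sample sizes \cite{BV15,DK16}. We use this construction inside an efficient reduction. Replacing a distribution by a sample of quadratic size is a known route to lower bounds for testable learning and identity testing \cite{GKK23,BDF26}; see \cite{Sta26} for consequences for agnostic TDS learning. The tester in Appendix~\ref{app:test} combines the flattening of \cite{DK16} with the statistic of \cite{CDVV14}. Testers for a discrepancy on few coordinates appear in \cite{DKN17}.

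\paragraph{Random Continuations and Compression}
Scoring a move by a random continuation is standard in online learning \cite{CS11,RSS12} and in online tampering attacks \cite{MM19,EMM20}, which steer a random sequence into a target set. Our potential is a pessimistic estimator in the sense of \cite{Rag88}. The union bound over encodings adapts sample compression \cite{LW86}.

\paragraph{Computational Sample Complexity}
That efficient learners may need polynomially more data than inefficient ones was shown for PAC learning in \cite{DGR99} and for agnostic learning in \cite{DLS13}. Theorem~\ref{thm:lower} gives a gap of this kind between two efficient models.

\section{Preliminaries}

\paragraph{Notation}
Throughout, $\calC$ is a class of functions $\calX\to\{\pm1\}$ and $f\in\calC$ is the target. Training examples are always labeled by $f$. For a measure $\nu$ and a function $s$, we write $\nu(s)=\int s\,d\nu$. If $\nu(\calX)\le1$, a draw from $\nu$ returns a special symbol $\bot$ with probability $1-\nu(\calX)$. For a list $z$, $\Unif(z)$ is the law of a uniformly random entry, and $\delta_x$ is the point mass at $x$. The letter $C$ denotes a sufficiently large absolute constant. We treat draws from explicit distributions, such as $\Poi(\mu)$, as exact.

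\subsection{TDS and PQ Learning}

In both definitions the learner gets independent labeled samples from $P$ and unlabeled samples from $Q$. The guarantee must hold for all $P$, $Q$ and $f\in\calC$.

\begin{definition}[TDS learning \cite{KSV24}]
An $(\eps,\delta)$-TDS learner either rejects, or accepts and returns $h:\calX\to\{\pm1\}$. With probability at least $1-\delta$, both of the following hold:
\begin{enumerate}[label=(\alph*),nosep]
\item if it accepts, then $Q(h\ne f)\le\eps$;
\item if $P=Q$, then it accepts.
\end{enumerate}
\end{definition}

\begin{definition}[PQ learning \cite{GKKM20}]
A PQ learner with error $\eps$, rejection rate $\eta$ and failure probability $\delta$ returns a hypothesis $h:\calX\to\{\pm1\}$ and a selector $g:\calX\to\{0,1\}$. With probability at least $1-\delta$,
\[
 Q(h\ne f\text{ and }g=1)\le\eps\qquad\text{and}\qquad P(g=0)\le\eta .
\]
\end{definition}

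\section{A Sample-Optimal Reduction from PQ Learning to TDS Learning}

Fix an $(\eps,0.01)$-TDS learner $\calA$ for $\calC$. Let $m$ and $t$ be integer upper bounds on its numbers of training and test samples, with $1/\eps\le t\le m$. Let $T_\calA$ bound its running time and the time to evaluate its hypotheses. Since we aim for error $O(\eps)$, we may assume that $\eps\le1/100$.

In Sections~\ref{sec:list} and~\ref{sec:weak} we also fix a hypothesis $h$, a distribution $P^*$ with $P^*(h\ne f)=0$, and a confidence parameter $\beta\in(0,0.1)$. Set
\begin{equation}\label{eq:Kk}
 K=\Bigl\lceil Cm\Bigl(\sqrt m+\ln\tfrac1\beta\Bigr)\Bigr\rceil,
 \qquad
 k=\Bigl\lceil Ct\Bigl(\min\{t,\sqrt m\}+\ln\tfrac1\beta\Bigr)\Bigr\rceil\le K .
\end{equation}

\subsection{Getting a Test for Short Lists}\label{sec:list}

We first turn $\calA$ into a test of $h$. The procedure $\Chk$ takes $m$ labeled points and $2t$ unlabeled points. It runs $\calA$ on the labeled points and the first $t$ unlabeled ones. It passes if $\calA$ accepts and the returned hypothesis $h'$ agrees with $h$ on the next $d=\lfloor1/(100\eps)\rfloor\le t$ unlabeled points.

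\begin{lemma}\label{lem:check}
Run $\Chk$ on independent training points from $D$ and test points from $D'$.
\begin{enumerate}[label=\textnormal{(\alph*)},nosep]
\item If $D=D'$ and $D(h\ne f)=0$, it passes with probability at least $0.98$.
\item If $D'(h\ne f)\ge201\eps$, it passes with probability at most $0.4$.
\end{enumerate}
\end{lemma}

\begin{proof}
The guarantee of $\calA$ fails with probability at most $0.01$. Suppose that it holds. In case (a), $\calA$ accepts and $D'(h'\ne h)\le\eps$, so a disagreement is found with probability at most $d\eps\le0.01$. In case (b), acceptance implies $D'(h'\ne h)\ge200\eps$. As $d\ge1/(200\eps)$, no disagreement is found with probability at most $1/e$.
\end{proof}

We now run $\Chk$ on lists, with common atoms planted on both sides. Let $a=1000m$.

\begin{algo}[$\Mask(u,z)$]
The input is a list $u$ of $2K$ labeled points and a list $z$ of $k$ unlabeled points.
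\begin{enumerate}[nosep]
\item Draw $r\sim\Poi(a)$. If $r>2a$, fail.
\item Choose $r+K$ distinct positions of $u$ uniformly at random. Call their entries $v_1,\dots,v_r$ (the \emph{heavy} items) and $v'=(v'_1,\dots,v'_K)$.
\item Run $\Chk$ on independent samples from
\[
 D=\frac{\sum_{i\le r}\delta_{v_i}+a\,\Unif(v')}{r+a},
 \qquad
 D'=\frac{\sum_{i\le r}\delta_{v_i}+a\,\Unif(z)}{r+a}.
\]
\end{enumerate}
\end{algo}

The samples are drawn by choosing positions, so the positions read do not depend on the contents of the lists. Let $\Phi(u,z)$ be the probability that $\Mask(u,z)$ passes. Soundness holds for every pair of lists, which will allow us to choose $z$ adaptively.

\begin{lemma}[Soundness]\label{lem:sound}
If $u$ is labeled by $f$ and $\Phi(u,z)>0.4$, then $h$ misclassifies at most $603\eps k$ entries of $z$.
\end{lemma}

\begin{proof}
When $r\le2a$, the weight of $\Unif(z)$ in $D'$ is at least $1/3$. Apply Lemma~\ref{lem:check}(b) for each outcome of Steps 1 and 2.
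\end{proof}

\begin{lemma}[Masking]\label{lem:mask}
If all entries of $u$ and $z$ are independent draws from $P^*$, then $\E\,\Phi(u,z)\ge0.9$.
\end{lemma}

\begin{proof}
Consider the experiment without the cap on $r$, in which $r\sim\Poi(a)$ and all entries of $v,v',z$ are independent draws from $P^*$. Removing the cap changes the passing probability by at most $\Pr[r>2a]\le1/a$. We call the entries of $v'$ and $z$ \emph{light} items. Items are identified by position, even if their values coincide.

Let $b=1000t$ and $\rho=b/a\le1$. We compare two Poissonized experiments.

In the \emph{real} experiment, each heavy item occurs $\Poi(1)$ times in the training sample and $\Poi(\rho)$ times in the test sample. Each item of $v'$ occurs $\Poi(a/K)$ times in the training sample, and each item of $z$ occurs $\Poi(b/k)$ times in the test sample. All counts are independent. We shuffle each sample and run $\Chk$ on the first $m$ and $2t$ points, failing if there are too few. Given the items and the two sample sizes, the samples are i.i.d.\ from $D$ and $D'$. So this experiment passes no more often than the uncapped one.

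The \emph{ideal} experiment is the same, except that each occurrence of a light item is replaced by a new item drawn from $P^*$. Given the heavy items and the sample sizes, both samples are now i.i.d.\ from the same distribution $(\sum_i\delta_{v_i}+aP^*)/(r+a)$, on which $h=f$ almost surely. The sample sizes dominate $\Poi(a)$ and $\Poi(b)$, so by Chebyshev's inequality both are large enough with probability at least $0.99$. By Lemma~\ref{lem:check}(a), the ideal experiment passes with probability at least $0.97$.

It remains to bound the total variation distance between the experiments. The \emph{fingerprint} records, for each $(i,j)\ne(0,0)$, the number of items with $i$ training occurrences and $j$ test occurrences. In both experiments the values of the items are i.i.d.\ from $P^*$ and independent of the counts. It therefore suffices to compare fingerprints. By Poisson thinning, the heavy items contribute independent counts
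\[
 H_{ij}\sim\Poi(\mu_{ij}),\qquad
 \mu_{ij}=\frac{a\,e^{-1-\rho}\rho^j}{i!\,j!}\ge\frac{a\rho^j}{e^2\,i!\,j!},
\]
and these are independent of the light counts.

We pass from real to ideal in two steps, starting with the test side. Put $\lambda=b/k$. The expected number of items of $z$ that occur $j$ times is at most $k\lambda^j/j!$. For $j\ge2$, splitting such an item lowers coordinate $(0,j)$ by one and raises coordinate $(0,1)$ by $j$. Condition on the light counts and apply Lemma~\ref{lem:poisson}. This step costs at most
\[
 \sum_{j\ge2}\frac{k\lambda^j}{j!}\Bigl(\frac{j}{\sqrt{\mu_{01}}}+\frac1{\sqrt{\mu_{0j}}}\Bigr)
 \le \frac{ek}{\sqrt b}\sum_{j\ge2}\frac{\lambda^j}{(j-1)!}
   +\frac{ek}{\sqrt a}\sum_{j\ge2}\frac{(\lambda^2/\rho)^{j/2}}{\sqrt{j!}} .
\]
If $k\ge\sqrt{ab}$, then $\lambda^2\le\rho\le1$. Since $\sum_{j\ge2}(j!)^{-1/2}<1.5$, the right side is then at most
\[
 e(e-1)\frac{b^{3/2}}k+1.5e\,\frac{b\sqrt a}{k}\le\frac{9b\sqrt a}{k}.
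\]
If $k<\sqrt{ab}$, the bound $9b\sqrt a/k$ exceeds $1$ and holds trivially. The step also costs at most $k\lambda^2=b^2/k$, because it changes nothing unless some item of $z$ occurs twice.

On the training side, the same calculation with $(b,k,\rho)$ replaced by $(a,K,1)$ gives $9a^{3/2}/K$. By \eqref{eq:Kk}, the total distance is at most
\[
 \frac{9a^{3/2}}K+\frac{\min\{9b\sqrt a,\;b^2\}}{k}\le0.01 .
\]
Thus $\E\,\Phi\ge0.97-0.01-1/a\ge0.9$.
\end{proof}

We need a high-probability version, in which each entry of $z$ is picked from a stored block. The proof is Hoeffding's argument for U-statistics \cite{Hoe63}.

\begin{lemma}\label{lem:start}
Let $u$ and nonempty lists $B_1,\dots,B_k$ consist of independent draws from $P^*$. Let $Z_j\sim\Unif(B_j)$ independently, and put $V_0=\E_Z\,\Phi(u,Z)$. Then $V_0\ge0.8$ with probability at least $1-\beta$.
\end{lemma}

\begin{proof}
A run of $\Mask$ reads at most $3m$ positions of $u$ and at most $2t$ positions of $Z$. The law of its sequence of positions is invariant under permutations of either list. Let $G=\min\{\lfloor2K/(3m)\rfloor,\lfloor k/(2t)\rfloor\}\ge50\ln(1/\beta)$.

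Draw the coins of $G$ independent runs. For each of the two lists, map the disjoint union of the $G$ sets of positions read into the list by a uniformly random injection. Let $Y$ be the fraction of the relabeled runs that pass on $(u,Z)$. Each relabeled run has the correct marginal law, so $\E[Y\mid u,B_1,\dots,B_k]=V_0$. Unconditionally, the entries of $(u,Z)$ are i.i.d.\ and different runs read different entries. So $Y$ is an average of $G$ independent Bernoulli variables with a common mean $p$, and $p\ge0.9$ by Lemma~\ref{lem:mask}.

By Jensen's inequality and Hoeffding's lemma, $\E e^{\xi(p-V_0)}\le\E e^{\xi(p-Y)}\le e^{\xi^2/(8G)}$ for every $\xi>0$. Markov's inequality with $\xi=0.4G$ gives $\Pr[V_0<0.8]\le e^{-G/50}\le\beta$.
\end{proof}

\subsection{Getting a Weak Selector}\label{sec:weak}

Let $\nu$ be a measure on $\calX$ of total mass at most one, and let $R\ge2$ be an integer. Later, $\nu$ will be the part of $Q$ that has not yet been accepted. Set
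\[
 L=2\lceil C\ln R\rceil,\qquad M=\bigl\lceil Ck^2\ln\bigl(k(L+R)/\beta\bigr)\bigr\rceil .
\]
The goal of this subsection is the following statement.

\begin{proposition}\label{prop:weak}
Algorithm~\ref{alg:weak} uses $2K+kL$ draws from $P^*$ and $O(kR)$ draws from $\nu$. With probability at least $1-5\beta$, its output $s:\calX\to[0,1]$ satisfies
\[
 P^*(s)\ge\frac1{192}
 \qquad\text{and}\qquad
 \nu\bigl(s\cdot\one\{h\ne f\}\bigr)\le C_1\eps\Bigl(\nu(s)+\frac1R\Bigr),
\]
where $C_1$ is an absolute constant.
\end{proposition}

\begin{algo}[$\Weak(h,P^*,\nu,R,\beta)$]\label{alg:weak}\leavevmode
\begin{enumerate}
\item From $P^*$, draw a labeled list $u$ of length $2K$ and blocks $B_1,\dots,B_k$ of length $L$. From $\nu$, draw lists $Y_1,\dots,Y_k$ of length $R$. Draw independent random seeds $\omega_1,\dots,\omega_k$. Set $W_0=0.1$ and $J=\emptyset$.
\item For $j=1,\dots,k$:
\begin{enumerate}[nosep]
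\item For $x\in\calX$, let $\hat\varphi_j(x)$ be the fraction of $M$ independent runs of
\[
 \Mask\bigl(u,(z_1,\dots,z_{j-1},x,Z_{j+1},\dots,Z_k)\bigr)
\]
that pass, where each run draws its own $Z_i\sim\Unif(B_i)$. All coins, including the positions of the $Z_i$, are read from $\omega_j$. Thus $\hat\varphi_j$ is a fixed function.
\item Let $\theta_j^+$ be the largest and $\theta_j$ the $(L/2)$-th largest value of $\hat\varphi_j$ on $B_j$, counting multiplicities. Define $g_j(x)=\one\{\hat\varphi_j(x)\ge\theta_j\}$ and $g_j(\bot)=0$.
\item If $\theta_j^+-\theta_j\le W_{j-1}$, add $j$ to $J$ and set $W_j=W_{j-1}/2$. Otherwise set $W_j=3W_{j-1}/2$.
\item If $j\in J$ and $g_j$ accepts some entry of $Y_j$, let $z_j$ be the first such entry. In all other cases, let $z_j$ be the first entry of $B_j$ with score $\theta_j^+$.
\end{enumerate}
\item Make $\lceil CR\ln(k/\beta)\rceil$ new draws from $\nu$. For $j\in J$, let $\hat q_j$ be $1/R$ plus the fraction of these draws that $g_j$ accepts. Let $\tilde q$ be the $\lceil|J|/2\rceil$-th smallest of the $\hat q_j$.
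\item Return $s=\frac1k\sum_{j\in J}w_jg_j$, where $w_j=\min\{1,\tilde q/\hat q_j\}$. If $J$ is empty, return $s\equiv0$.
\end{enumerate}
\end{algo}

We first show that many positions are offered to test points and that the final list is still certified.

\begin{lemma}\label{lem:steer}
With probability at least $1-2\beta$, we have $\Phi(u,z)\ge0.6$ and $|J|\ge k/3$.
\end{lemma}

\begin{proof}
Define the exact scores
\[
 \varphi_j(x)=\E_Z\,\Phi\bigl(u,(z_1,\dots,z_{j-1},x,Z_{j+1},\dots,Z_k)\bigr)
\]
and put $V_j=\varphi_j(z_j)$. The average of $\varphi_j$ over $B_j$ is $V_{j-1}$, and $V_k=\Phi(u,z)$. By Lemma~\ref{lem:start}, $V_0\ge0.8$ except with probability $\beta$.

The seed $\omega_j$ is independent of the data and of $z_1,\dots,z_{j-1}$. By Hoeffding's inequality and a union bound, except with probability $\beta$, we have $|\hat\varphi_j(x)-\varphi_j(x)|\le1/(20k)$ for every $j$ and every entry $x\ne\bot$ of $B_j$ or $Y_j$. Assume both events.

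If $j\in J$, then $\hat\varphi_j(z_j)-W_j\ge\theta_j-W_{j-1}/2$. If $j\notin J$, then $\hat\varphi_j(z_j)-W_j=\theta_j^+-3W_{j-1}/2$. Step 2(c) chooses the case with the larger right side. That side is at least the average of the two, so
\[
 \hat\varphi_j(z_j)-W_j\ge\frac{\theta_j+\theta_j^+}{2}-W_{j-1}.
\]
At least half of the scores on $B_j$ are at most $\theta_j$, and all are at most $\theta_j^+$. Hence $(\theta_j+\theta_j^+)/2$ is at least the average of $\hat\varphi_j$ over $B_j$. It follows that
\[
 V_j-W_j\ge V_{j-1}-W_{j-1}-\frac1{10k}.
\]
Summing over $j$ gives $V_k-W_k\ge0.6$. Therefore $V_k\ge0.6$ and
\[
 0.1\cdot(3/2)^k\,3^{-|J|}=W_k\le0.4 .
\]
Thus $|J|\ge k\log_3(3/2)-\log_34\ge k/3$, since $k\ge36$.
\end{proof}

The next lemma shows that most of the $g_j$ generalize, even though the blocks are reused adaptively.

\begin{lemma}\label{lem:cover}
With probability at least $1-\beta$, fewer than $k/12$ indices $j\in[k]$ have $P^*(g_j)<1/16$.
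\end{lemma}

\begin{proof}
Condition on $u$, the lists $Y_j$ and the seeds. The block entries remain i.i.d.\ from $P^*$.

A \emph{transcript} $\tau$ specifies two positions for each $j$: a position in $B_j$ or $Y_j$ (not holding $\bot$), and a position in $B_j$. There are at most $(L(L+R))^k$ transcripts. Given $\tau$, define $g_j^\tau$ as in the algorithm, but take each $z_i$ from the first position specified for $i$, and take the threshold $\theta_j$ to be the score of the entry at the second position specified for $j$. The actual selectors are $g_j^\tau$ for some $\tau$.

Fix $\tau$ in advance, and condition on the values of the block entries it names. There are at most two in each block. The unnamed entries are still i.i.d.\ from $P^*$. Under this conditioning, $g_j^\tau$ is a function of $B_{j+1},\dots,B_k$ alone.

Let $E_j$ be the event that $P^*(g_j^\tau)<1/16$ and $g_j^\tau$ accepts at least $L/2-2$ unnamed entries of $B_j$. This event is determined by $B_j,\dots,B_k$, and
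\[
 \Pr[E_j\mid B_{j+1},\dots,B_k]\le2^L\cdot16^{-(L/2-2)}=2^{8-L}.
\]
Expose the blocks in the order $k,k-1,\dots,1$. For any fixed $I\subseteq[k]$, all the events $E_j$ with $j\in I$ occur with probability at most $2^{(8-L)|I|}$. So the probability that at least $k/12$ of the events occur for some transcript is at most
\[
 \bigl(L(L+R)\bigr)^k\cdot2^k\cdot2^{(8-L)k/12}\le2^{-k}\le\beta,
\]
by the choice of $L$. Finally, each actual selector $g_j$ accepts at least $L/2$ entries of $B_j$. For the actual transcript, $P^*(g_j)<1/16$ therefore implies $E_j$.
\end{proof}

Let $q_j=\nu(g_j)$ and $e_j=\nu(g_j\cdot\one\{h\ne f\})$. The last lemma relates these quantities to the errors on the list.

\begin{lemma}\label{lem:ratio}
With probability at least $1-\beta$,
\[
 \sum_{j\in J}\frac{e_j}{q_j+1/R}\le2\,\bigl|\{j:h(z_j)\ne f(z_j)\}\bigr|+2\ln\frac1\beta .
\]
\end{lemma}

\begin{proof}
This time condition on $u$, the blocks and the seeds, and expose $Y_1,\dots,Y_k$ in increasing order. Both $g_j$ and the event $j\in J$ are determined before $Y_j$ is exposed. If $j\in J$, the conditional probability that $h(z_j)\ne f(z_j)$ is at least
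\[
 e_j\sum_{i=0}^{R-1}(1-q_j)^i\ge\frac{e_j}{q_j+1/R},
\]
where we used $(1-q)^R\le1/(1+qR)$. Apply Lemma~\ref{lem:martingale}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:weak}]
The sample bounds are immediate, since $\ln(k/\beta)=O(k)$. By Chernoff bounds, except with probability $\beta$,
\[
 \tfrac12(q_j+1/R)\le\hat q_j\le2(q_j+1/R)\qquad\text{for all }j\in J .
\]
Assume this and the conclusions of Lemmas~\ref{lem:steer}, \ref{lem:cover} and~\ref{lem:ratio}.

At least $|J|/2\ge k/6$ indices in $J$ have $w_j=1$. At least $k/12$ of them also have $P^*(g_j)\ge1/16$. Hence $P^*(s)\ge1/192$.

By Lemma~\ref{lem:sound}, $h$ errs on at most $603\eps k$ entries of $z$. Also $\ln(1/\beta)\le\eps k$, because $t\ge1/\eps$. Lemma~\ref{lem:ratio} now gives
\[
 \nu\bigl(s\cdot\one\{h\ne f\}\bigr)=\frac1k\sum_{j\in J}w_je_j
 \le\frac{2\tilde q}{k}\sum_{j\in J}\frac{e_j}{q_j+1/R}\le2416\,\eps\,\tilde q .
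\]
At least $k/6$ indices in $J$ have $\hat q_j\ge\tilde q$, so
\[
 \frac{\tilde q}6\le\frac1k\sum_{j\in J}\min\{\hat q_j,\tilde q\}
 =\frac1k\sum_{j\in J}w_j\hat q_j\le2\Bigl(\nu(s)+\frac1R\Bigr).
\]
Combining the two displays proves the claim with $C_1=12\cdot2416$.
\end{proof}

\subsection{Boosting the Weak Selector into a PQ Learner}

We can now state our main result.

\begin{theorem}[PQ learning from TDS learning, with exponent $3/2$]\label{thm:main}
Let $\calA$ be an $(\eps,0.01)$-TDS learner for $\calC$ with time bound $T_\calA$ that uses at most $m$ training samples and at most $t$ test samples, where $1/\eps\le t\le m$. Let $\eta,\delta\in(0,1/3)$ and $R=\lceil400\ln(2/\eta)\rceil$. Then Algorithm~\ref{alg:main} is a PQ learner for $\calC$ with error $O(\eps)$, rejection rate $\eta$ and failure probability $\delta$. It uses
\[
 \Ntr=O\Bigl(\frac{m\bigl(\sqrt m+\log(R/\delta)\bigr)}{\eta}\,R\log R\Bigr),
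 \qquad
 \Nte=O\Bigl(t\bigl(\min\{t,\sqrt m\}+\log(R/\delta)\bigr)R^2\Bigr)
\]
training and test samples. It makes $\poly(m,1/\eta,\log(1/\delta))$ calls to $\calA$ and runs in time $T_\calA\cdot\poly(m,1/\eta,\log(1/\delta))$. Its hypothesis and selector are deterministic and can be evaluated within the same time bound. All implied constants are absolute.
\end{theorem}

\begin{remark}
As in \cite{KPSV26}, evaluating the output involves running $\calA$. Here these runs use stored examples and stored seeds only.
\end{remark}

\begin{remark}
The proof applies the guarantee of $\calA$ only to training distributions that are mixtures of reweightings of $P$ and atoms drawn from $P$. So, as in \cite{KPSV26}, the theorem remains true when both learners are restricted to training distributions whose points almost surely satisfy a given condition, such as a margin condition.
\end{remark}

\paragraph{Algorithm Idea}
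Think of $s_i(x)$ as the probability that round $i$ accepts $x$, and of $\pi_i(x)$ as the probability that no earlier round has done so. Round $i$ works on $P$ and $Q$ reweighted by $\pi_i$. At the end, a weighted vote removes the randomness.

\begin{algo}[The PQ learner]\label{alg:main}
Let $\beta=\delta/(10R)$, and let $K,k,L$ be as above. Set $\pi_1\equiv1$. For $i=1,\dots,R$:
\begin{enumerate}
\item Draw $\lceil40KL/\eta\rceil$ new training examples, and keep each example $x$ independently with probability $\pi_i(x)$. If fewer than $10KL$ are kept, leave the loop. Otherwise we have $10KL$ independent examples from $P_i=\pi_iP/P(\pi_i)$.
\item Using at most $2KL$ of them, run $\calA$ independently $\lceil\ln(1/\beta)\rceil$ times with both inputs drawn from $P_i$. Let $h_i$ be the returned hypothesis with the least error on a held-out set of size $O(\log(1/\beta))$. If every run rejects, let $h_i\equiv1$.
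\item Among $8KL$ unused examples, keep those that $h_i$ labels correctly. If fewer than $2K+kL$ are kept, leave the loop. Otherwise they provide the draws from $P_i^*=P_i(\,\cdot\mid h_i=f)$ needed in the next step.
\item Let $s_i=\Weak(h_i,P_i^*,\nu_i,R,\beta)$, where $\nu_i=\pi_iQ$. To draw from $\nu_i$, take a new $x\sim Q$ and return it with probability $\pi_i(x)$, returning $\bot$ otherwise.
\item Set $\alpha_i=\pi_is_i$ and $\pi_{i+1}=\pi_i-\alpha_i$.
\end{enumerate}
Summing over the completed rounds, return
\[
 \hat g(x)=\one\Bigl\{\sum_i\alpha_i(x)\ge\tfrac12\Bigr\},
 \qquad
 \hat h(x)=\mathrm{sign}\Bigl(\sum_i\alpha_i(x)h_i(x)\Bigr),
\]
where $\mathrm{sign}(0)=1$.
\end{algo}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on the rounds before round $i$. We list the ways in which round $i$ can fail.
\begin{itemize}
\item If $P(\pi_i)\ge\eta/2$, then Step 1 leaves the loop with probability at most $\beta$, by a Chernoff bound.
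\item In Step 2, some run returns a hypothesis of error at most $\eps$ under $P_i$, except with probability $\beta$. All held-out estimates are within $0.2$ of the truth, except with probability $\beta$. Then $P_i(h_i=f)\ge1/2$.
\item Given this, Step 3 leaves the loop with probability at most $\beta$, since $2K+kL\le2KL$.
\item The conclusion of Proposition~\ref{prop:weak} fails in Step 4 with probability at most $5\beta$.
\end{itemize}
With probability at least $1-9R\beta\ge1-\delta$, none of these failures occurs in any round. Assume this from now on.

\emph{Rejection rate.} In every completed round, $P_i(s_i)\ge\frac12P_i^*(s_i)\ge1/384$. Hence
\[
 P(\pi_{i+1})=P(\pi_i)\bigl(1-P_i(s_i)\bigr)\le(1-1/384)\,P(\pi_i).
\]
Let $\pi=1-\sum_i\alpha_i$ be the final weight function. If all $R$ rounds are completed, then $P(\pi)\le\eta/2$ by the choice of $R$. If the loop is left early, the same bound holds by the first item above. By Markov's inequality, $P(\hat g=0)=P(\pi>1/2)\le\eta$.

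\emph{Error.} Suppose that $\hat g(x)=1$ and $\hat h(x)\ne f(x)$. Then the wrong hypotheses carry at least half of a total weight of at least $1/2$. Therefore
\begin{align*}
 Q(\hat h\ne f\text{ and }\hat g=1)
 &\le4\sum_iQ\bigl(\alpha_i\cdot\one\{h_i\ne f\}\bigr)
 =4\sum_i\nu_i\bigl(s_i\cdot\one\{h_i\ne f\}\bigr)\\
 &\le4C_1\eps\sum_i\Bigl(Q(\alpha_i)+\frac1R\Bigr)\le8C_1\eps,
\end{align*}
because $\sum_i\alpha_i\le1$ pointwise and there are at most $R$ rounds.

\emph{Resources.} Each round draws $O(KL/\eta)$ training samples and $O(kR)$ test samples. With \eqref{eq:Kk} and $L=O(\log R)$, this gives the stated bounds. Evaluating one $s_i$ at one point takes at most $kM$ runs of $\Mask$ with stored coins, each making at most one call to $\calA$. The algorithm evaluates scores and selectors at polynomially many points, which gives the bounds on calls and time.
\end{proof}

\section{A Matching Lower Bound}

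Let $\ell=\lceil\log_2^2n\rceil$. We use the decision form of LPN \cite{BFKL93} at noise rate $1/\ell$.

\begin{assumption}[LPN]\label{ass:lpn}
Let $N=N(n)$ be polynomially bounded. Let $A\in\F_2^{N\times n}$, $\sigma\in\F_2^n$ and $c\in\F_2^N$ be uniform and independent, and let $e\in\F_2^N$ have independent $\mathrm{Bernoulli}(1/\ell)$ entries. Every randomized polynomial-time algorithm distinguishes $(A,A\sigma+e)$ from $(A,c)$ with advantage $o(1)$.
\end{assumption}

Since noise can be added, this follows from the same assumption at any smaller noise rate, such as the rate $n^{-1/2}$ used for public-key encryption \cite{Ale03}. Below, all parameters are computable in time $\poly(n)$, and sample complexities are worst-case bounds.

\begin{theorem}\label{thm:lower}
Let $n\le t(n)\le m(n)\le\poly(n)$, and put $\kappa=\lfloor t\min\{t,\sqrt m\}\rfloor$. There are classes $\calC_n$ over strings of length $\poly(n)$ with the following properties.
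\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For every constant $\eps>0$, the class $\calC_n$ has a polynomial-time $(\eps,0.01)$-TDS learner that uses $O(m)$ training samples and $O(t)$ test samples.
\item Under Assumption~\ref{ass:lpn}, every polynomial-time PQ learner for $\calC_n$ with error $0.01$, failure probability $0.01$ and rejection rate $\eta(n)\le0.01$, whose outputs can be evaluated in polynomial time, satisfies
\[
 \Nte\ge\frac{\kappa}{10}\qquad\text{and}\qquad\Ntr\ge\frac{\kappa}{1000\,\eta}
\]
for all sufficiently large $n$.
\end{enumerate}
\end{theorem}

Apply Theorem~\ref{thm:main} to the learner in (a), with a small enough constant $\eps$. Part (b) shows that the resulting bound on $\Nte$ is optimal for all such $m$ and $t$, and that the bound on $\Ntr$ is optimal for $t=m$. This holds up to constant factors when $\eta$ and $\delta$ are constants at most $0.01$. For smaller values it holds up to factors polylogarithmic in $1/\eta$ and $1/\delta$.

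\subsection{The Class and Its TDS Learner}

A point of the domain is a triple $(A,i,c)$, where $A=(A_1,\dots,A_\kappa)$ is a tuple of matrices in $\F_2^{\ell\times n}$, $i\in[\kappa]$ and $c\in\F_2^\ell$. For each tuple $A$ and each $\sigma\in\F_2^n$, the class $\calC_n$ contains the concept
\[
 f_{A,\sigma}(A',i,c)=+1\quad\Longleftrightarrow\quad A'=A\ \text{ and }\ c=A_i\sigma .
\]
Every concept has exactly $\kappa$ positive points.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
First run the closure algorithm, as in \cite{HSW92}. If no positive example has been seen, let $h\equiv-1$. Otherwise the positive examples reveal $A$ and a linear system satisfied by $\sigma$. Let $h(A',i,c)=+1$ exactly when $A'=A$ and every solution $\sigma'$ of this system satisfies $A_i\sigma'=c$. Gaussian elimination evaluates $h$.

The error set $E=\{h\ne f\}$ contains only positive points, so $|E|\le\kappa$. It can only shrink as examples arrive. Each mistake after the first lowers the dimension of the solution space, so there are at most $n+1$ mistakes on any sequence. After $N$ examples we therefore have $\E\,P(E)\le(n+1)/N$. With $N=O(n/\eps)$, we get $P(E)\le\eps/2$ with probability at least $0.999$.

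Now run the test of Lemma~\ref{lem:sparse} on new samples with $m'=\min\{m,\kappa\}$, and return $h$ if it accepts. Since
\[
 \kappa/\sqrt{m'}=\max\{\kappa/\sqrt m,\sqrt\kappa\}\le t,
\]
the sample bounds hold. If $P=Q$, the test accepts with probability at least $0.995$. If $Q(E)>\eps$ and $P(E)\le\eps/2$, it rejects with probability at least $0.995$.
\end{proof}

\subsection{Hardness of PQ Learning from Fewer Samples}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
Take an LPN challenge with $\kappa\ell$ rows, and split it into blocks $(A_i,c_i)$ of $\ell$ rows each. Let $Q_0$ be uniform on $\{(A,i,c_i):i\in[\kappa]\}$. We use one construction for each bound.
\begin{enumerate}[label=(\Roman*)]
\item Let $P_0$ be uniform on $\{A\}\times[\kappa]\times\F_2^\ell$, and let $P=P_0$.
\item Draw independent uniform $c'_1,\dots,c'_\kappa\in\F_2^\ell$, and let $P_0$ be uniform on $\{(A,i,c'_i):i\in[\kappa]\}$. Let $P=100\eta P_0+(1-100\eta)\delta_{x_0}$, where $x_0$ depends only on $A$ and has first component different from $A$.
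\end{enumerate}
In both cases let $Q=(P_0+Q_0)/2$. Run the PQ learner on $P$ and $Q$, giving every training example the label $-1$. From its output $(h,g)$ define
\[
 S=\{x:g(x)=1,\ h(x)=-1\},\qquad\Gamma=P_0(S)-Q_0(S).
\]
The distinguisher draws $x\sim P_0$ and $x'\sim Q_0$, and outputs $1$ with probability $(1+\one_S(x)-\one_S(x'))/2$. It runs in polynomial time, and its overall probability of outputting $1$ is $(1+\E\Gamma)/2$.

\emph{The LPN case.} Here $c_i=A_i\sigma+e_i$. Let $f=f_{A,\sigma}$. The point $(A,i,c_i)$ is positive exactly when $e_i=0$. These events are independent, and each has probability $(1-1/\ell)^\ell\ge1/4$. So $Q_0(f=+1)\ge0.2$ with probability $1-o(1)$. Since $2^{-\ell}=n^{-\omega(1)}$, with probability $1-o(1)$ we also have $P_0(f=+1)=o(1)$, and all the labels we supplied agree with $f$.

Thus, with probability at least $0.99-o(1)$, these events and the PQ guarantee for $f$ hold together. The guarantee gives $P_0(g=0)\le0.01$. It also shows that the event $\{g=1,\ h\ne f\}$ has probability at most $0.02$ under each of $P_0$ and $Q_0$. Hence $P_0(S)\ge0.97-o(1)$ and $Q_0(S)\le0.82$. As $\Gamma\ge-1$ always,
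\[
 \E\Gamma\ge0.99\cdot0.15-0.01-o(1)\ge0.13
\]
for all large $n$.

\emph{The uniform case.} Write $\Gamma$ as a sum over $i\in[\kappa]$ of the contributions of the points with index $i$. Each contribution is at most $1/\kappa$.

In construction (I), condition on which test samples came from $Q_0$ and on their indices. For every other index $i$, the vector $c_i$ is uniform and independent of $A$ and of the learner's input. Its expected contribution is zero. So $\E\Gamma\le\Nte/\kappa$.

In construction (II), condition on which training samples came from $P_0$ and on their indices. For every other index $i$, exchanging $c_i$ and $c'_i$ preserves their joint law, the distribution $Q$ and the training sample. It negates the contribution of $i$, whose expectation is therefore zero. The expected number of training samples from $P_0$ is at most $100\eta\Ntr$. So $\E\Gamma\le100\eta\Ntr/\kappa$.

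If either claimed bound fails for infinitely many $n$, the corresponding construction has $\E\Gamma\le0.1$ in the uniform case. The distinguisher then has advantage at least $0.015$ for infinitely many $n$, contradicting Assumption~\ref{ass:lpn}.
\end{proof}

\section*{Discussion}

For efficient distribution-free learners, passing from rejecting a test set to rejecting single points raises the sample complexity from $m$ to at most about $m^{3/2}$. The upper bound is unconditional. Its optimality rests on LPN and is proved for constant $\eps$.

Several questions remain. We do not know the best dependence on $\eps$ when $\eps$ tends to zero. When $t$ is much smaller than $m$, our bounds on $\Nte$ match but those on $\Ntr$ do not. We have not tried to optimize the number of oracle calls or the constant in the error $O(\eps)$, which is large. Finally, we treated only the realizable setting. The agnostic reduction of \cite{KPSV26} raises the same question about its exponent.

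\begin{thebibliography}{GKKM20}\small
\bibitem[Ale03]{Ale03} M.~Alekhnovich. More on average case vs approximation complexity. \emph{FOCS}, 2003.
\bibitem[BBC+10]{BBC10} S.~Ben-David, J.~Blitzer, K.~Crammer, A.~Kulesza, F.~Pereira, and J.~W.~Vaughan. A theory of learning from different domains. \emph{Machine Learning}, 2010.
\bibitem[BDF26]{BDF26} M.~Bun, R.~Desai, and R.~Ferreira Pinto Jr. Testing distributions against bounded distinguishers. arXiv:2607.15645, 2026.
\bibitem[BFKL93]{BFKL93} A.~Blum, M.~Furst, M.~Kearns, and R.~Lipton. Cryptographic primitives based on hard learning problems. \emph{CRYPTO}, 1993.
\bibitem[BFR+13]{BFR13} T.~Batu, L.~Fortnow, R.~Rubinfeld, W.~D.~Smith, and P.~White. Testing closeness of discrete distributions. \emph{J.~ACM}, 2013.
\bibitem[BV15]{BV15} B.~Bhattacharya and G.~Valiant. Testing closeness with unequal sized samples. \emph{NeurIPS}, 2015.
\bibitem[CDVV14]{CDVV14} S.-O.~Chan, I.~Diakonikolas, G.~Valiant, and P.~Valiant. Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}, 2014.
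\bibitem[CGK+26]{CGK26} G.~Chandrasekaran, G.~Gkrinias, A.~R.~Klivans, K.~Stavropoulos, and A.~Vasilyan. Iterative Chow filtering for learning with distribution shift. arXiv:2605.17251, 2026.
\bibitem[CS11]{CS11} N.~Cesa-Bianchi and O.~Shamir. Efficient online learning via randomized rounding. \emph{NeurIPS}, 2011.
\bibitem[DGR99]{DGR99} S.~Decatur, O.~Goldreich, and D.~Ron. Computational sample complexity. \emph{SIAM J.~Comput.}, 1999.
\bibitem[DIKM26]{DIKM26} I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, and M.~Ma. Gaussian partitioning for reliable learning of multi-index models. arXiv:2611.05264, 2026.
\bibitem[DK16]{DK16} I.~Diakonikolas and D.~M.~Kane. A new approach for testing properties of discrete distributions. \emph{FOCS}, 2016.
\bibitem[DKN17]{DKN17} I.~Diakonikolas, D.~M.~Kane, and V.~Nikishkin. Near-optimal closeness testing of discrete histogram distributions. \emph{ICALP}, 2017.
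\bibitem[DLS13]{DLS13} A.~Daniely, N.~Linial, and S.~Shalev-Shwartz. More data speeds up training time in learning halfspaces over sparse vectors. \emph{NeurIPS}, 2013.
\bibitem[EMM20]{EMM20} O.~Etesami, S.~Mahloujifar, and M.~Mahmoody. Computational concentration of measure: Optimal bounds, reductions, and more. \emph{SODA}, 2020.
\bibitem[GKK23]{GKK23} A.~Gollakota, A.~R.~Klivans, and P.~K.~Kothari. A moment-matching approach to testable learning and a new characterization of Rademacher complexity. \emph{STOC}, 2023.
\bibitem[GKKM20]{GKKM20} S.~Goldwasser, A.~T.~Kalai, Y.~T.~Kalai, and O.~Montasser. Beyond perturbations: Learning guarantees with arbitrary adversarial test examples. \emph{NeurIPS}, 2020.
\bibitem[GSSV24]{GSSV24} S.~Goel, A.~Shetty, K.~Stavropoulos, and A.~Vasilyan. Tolerant algorithms for learning with arbitrary covariate shift. \emph{NeurIPS}, 2024.
\bibitem[Hoe63]{Hoe63} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA}, 1963.
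\bibitem[HSW92]{HSW92} D.~Helmbold, R.~Sloan, and M.~Warmuth. Learning integer lattices. \emph{SIAM J.~Comput.}, 1992.
\bibitem[KK21]{KK21} A.~T.~Kalai and V.~Kanade. Efficient learning with arbitrary covariate shift. \emph{ALT}, 2021.
\bibitem[KL18]{KL18} P.~K.~Kothari and R.~Livni. Improper learning by refuting. \emph{ITCS}, 2018.
\bibitem[KPSV26]{KPSV26} A.~R.~Klivans, S.~Patel, K.~Stavropoulos, and A.~Vasilyan. Equivalence of coarse and fine-grained models for learning with distribution shift. arXiv:2605.07005, 2026.
\bibitem[KSV24]{KSV24} A.~R.~Klivans, K.~Stavropoulos, and A.~Vasilyan. Testable learning with distribution shift. \emph{COLT}, 2024.
\bibitem[LW86]{LW86} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Manuscript, 1986.
\bibitem[MM19]{MM19} S.~Mahloujifar and M.~Mahmoody. Can adversarially robust learning leverage computational hardness? \emph{ALT}, 2019.
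\bibitem[Rag88]{Rag88} P.~Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. \emph{JCSS}, 1988.
\bibitem[RSS12]{RSS12} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: From value to algorithms. \emph{NeurIPS}, 2012.
\bibitem[Sta26]{Sta26} K.~Stavropoulos. Multiaccuracy as an error benchmark for learning with distribution shift. arXiv:2611.19701, 2026.
\bibitem[Vad17]{Vad17} S.~Vadhan. On learning vs.\ refutation. \emph{COLT}, 2017.
\bibitem[Val11]{Val11} P.~Valiant. Testing symmetric properties of distributions. \emph{SIAM J.~Comput.}, 2011.
\end{thebibliography}

\appendix

\section{Two Facts from Probability}

Both facts are standard.

\begin{lemma}\label{lem:poisson}
Let $H$ have countably many independent coordinates $H_c\sim\Poi(\mu_c)$ with $\mu_c>0$. For fixed, finitely supported integer vectors $G$ and $G'$,
\[
 d_{\mathrm{TV}}(H+G,H+G')\le\sum_c\frac{|G_c-G'_c|}{\sqrt{\mu_c}} .
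\]
\end{lemma}

\begin{proof}
By the triangle inequality, it suffices to shift one coordinate by one. The Poisson law is unimodal, so the distance between $\Poi(\mu)$ and $\Poi(\mu)+1$ equals its largest point probability. For $\mu\le1$, this is at most $1/\sqrt\mu$. For $\mu>1$, the mode is $j=\lfloor\mu\rfloor\ge\mu/2$. By Stirling's bound, its probability is at most $e^{-j}j^j/j!\le1/\sqrt{2\pi j}\le1/\sqrt\mu$.
\end{proof}

\begin{lemma}\label{lem:martingale}
Let $X_1,\dots,X_k\in\{0,1\}$ be adapted to a filtration, and let $p_j$ be the conditional mean of $X_j$ given the past. With probability at least $1-\beta$, we have $\sum_jp_j\le2\sum_jX_j+2\ln(1/\beta)$.
\end{lemma}

\begin{proof}
The conditional mean of $e^{-X_j}$ is $1-(1-1/e)p_j\le e^{-p_j/2}$. So $\exp\bigl(\sum_j(p_j/2-X_j)\bigr)$ has expectation at most one. Apply Markov's inequality.
\end{proof}

\section{Testing for a Discrepancy on Few Points}\label{app:test}

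The following test uses the methods of \cite{CDVV14,DK16}. We include a proof because we need unequal sample sizes and no dependence on the size of the domain.

\begin{lemma}\label{lem:sparse}
Fix a constant $\eps>0$ and let $1\le m'\le\kappa$. There is a polynomial-time test for distributions $P,Q$ on a finite set that uses $O(m'+\kappa/\sqrt{m'})$ samples from $P$ and $O(\kappa/\sqrt{m'})$ samples from $Q$. If $P=Q$, it accepts with probability at least $0.995$. If $Q(E)-P(E)\ge\eps/2$ for some set $E$ with $|E|\le\kappa$, it rejects with probability at least $0.995$.
\end{lemma}

\begin{proof}
Write $p_x$ and $q_x$ for the point probabilities. Draw $\Poi(m')$ samples from $P$, let $F_x$ be the count of $x$, and put $w_x=1/(1+F_x)$. Define
\[
 S=\sum_xw_x^2p_x^2,\qquad\Delta=\sum_xw_x(p_x-q_x)^2,\qquad U=\sum_xw_x^2(p_x+q_x)^2\le8S+2\Delta .
\]
For $p_x>0$ we have $\E w_x^2\le\E w_x\le1/(m'p_x)$, so $\E S\le1/m'$. With probability at least $0.998$, both $S\le1000/m'$ and $\sum_xF_x\le1000m'$ hold. Fix such weights. If $P=Q$, then $\Delta=0$. If a set $E$ as in the statement exists, then by Cauchy--Schwarz
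\[
 \Delta\ge\frac{(Q(E)-P(E))^2}{\sum_{x\in E}(1+F_x)}\ge\frac{\eps^2}{4004\,\kappa}=:\Delta_0 .
\]

Let $N=C_\eps\kappa/\sqrt{m'}$ for a large constant $C_\eps$. Draw $\Poi(N)$ new samples from each distribution, with counts $X_x$ and $Y_x$, and compute
\[
 Z=\sum_xw_x\bigl((X_x-Y_x)^2-X_x-Y_x\bigr).
\]
Only sampled points contribute to the sum. The test rejects if $Z\ge N^2\Delta_0/2$.

For independent $X\sim\Poi(\mu)$ and $Y\sim\Poi(\mu')$, the variable $(X-Y)^2-X-Y$ has mean $(\mu-\mu')^2$ and variance $4(\mu-\mu')^2(\mu+\mu')+2(\mu+\mu')^2$. Since $w_x(p_x+q_x)\le\sqrt U$ for every $x$,
\[
 \E Z=N^2\Delta,\qquad\Var Z\le4N^3\Delta\sqrt U+2N^2U .
\]
Put $\bar\Delta=\max\{\Delta,\Delta_0\}$ and $\zeta=\sqrt U/(N\bar\Delta)$. Then $\Var Z\le(4\zeta+2\zeta^2)(N^2\bar\Delta)^2$, and
\[
 \zeta^2\le\frac{8000}{m'N^2\Delta_0^2}+\frac2{N^2\Delta_0}=O\Bigl(\frac1{C_\eps^2\,\eps^4}\Bigr),
\]
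where we used $m'\le\kappa$. For large $C_\eps$, Chebyshev's inequality gives $|Z-N^2\Delta|<N^2\bar\Delta/2$ with probability at least $0.999$. On this event the test is correct in both cases.

To get worst-case sample bounds, reject without sampling whenever a Poisson sample size exceeds $1000$ times its mean. For the first sample this event has already been counted, and the other two add at most $0.002$. The total failure probability is at most $0.005$.
\end{proof}

\end{document}
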